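\documentclass[11pt,a4paper]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[prop]{Definition}

\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\def\egaldef{\stackrel{\mbox{\tiny def}}{=}}

\begin{document}

\title{Node Beliefs as a Convergence Criterion for the\\ Belief Propagation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belief propagation is often stopped when its estimates of the single node
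marginals no longer move. It is known that the messages converge when the
beliefs of both the variables and the factors do. We ask whether the
variables alone are enough. For the undamped parallel algorithm, we show that
they are enough for all positive potentials if, and only if, the factor graph
has no subgraph in which variables have degree at least two and factors have
degree at least three. On every other graph, the messages can be attracted by
a cycle while the node beliefs converge to a limit that belongs to no fixed
point. We then determine how much damping excludes this behavior: for factors
of size at most $d$, the largest safe step is exactly $1/(d-1)$. The same
number is shown to be the exact threshold for global convergence of parallel
iterative scaling with $d$ marginals, for which the classical guarantee is
$1/d$ and local stability holds up to $2/d$.
\end{abstract}

\section{Introduction}

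Let $\x=\{x_i,\ i\in\V\}$ be a finite family of variables with values in
$\{1,\ldots,q\}$, distributed according to
\begin{equation}\label{eq:joint}
 p(\x)\propto\prod_{i\in\V}\phi_i(x_i)\prod_{a\in\F}\psi_a(\x_a).
\end{equation}
Each factor $a\in\F$ is identified with the set of variables it involves, and
two factors may involve the same set. All potentials are strictly positive.
The factor graph $\G$ has an edge $ai\in\E$ whenever $i\in a$, and the
degrees of its nodes are written $d_i\ge1$ and $d_a\ge1$.

Belief propagation (BP) \citep{Pearl} iterates messages on the edges of $\G$.
From these it forms node beliefs $b_i$ and factor beliefs $b_a$, which
estimate the marginals of \eqref{eq:joint}. On a graph with cycles, the
standard justification of these estimates applies at fixed points, where the
beliefs are stationary for the Bethe free energy \citep{YeFrWe}. One
therefore needs to recognize that a fixed point is being approached.
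\citet{MaLaFu11,MaLaFu12} proved that this can be read on the beliefs: under
any continuous positive homogeneous normalization, the messages converge if,
and only if, all the $b_i$ \emph{and all the $b_a$} converge. Their proof
reconstructs the messages from the beliefs, and it needs the $b_a$ to do so.

The quantities that are usually monitored, however, are the $b_i$ alone, as
in \citet{MuWeJo}. They only record the product of the messages entering each
variable. \citet[Section~4.3]{Gonzalez} noticed that changes of messages can
cancel in this product, and so stop prematurely a schedule driven by belief
residuals. We study whether such a cancellation can last forever while all
messages keep being updated. In other words, if the node beliefs converge,
does the algorithm converge, and is their limit at least a Bethe
approximation? To our knowledge this question has not been considered before.

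We answer it exactly in three settings: on every graph without damping, on
regular graphs with $d_i=2$ for every damping, and on the class of all graphs
with $d_a\le d$ for every damping. The starting point is that, when node
beliefs are frozen, each factor runs its own parallel iterative scaling
procedure. Links between BP and iterative scaling have been used to design
algorithms by \citet{TehWe} and \citet{Haasler}. For parallel scaling with
$d$ marginals, \citet{DaRa} give convergence with step $1/d$; longer steps
have been studied for the alternating scheme with two marginals
\citep{Thibault,Lehmann}. Our question requires the exact range of steps of
the parallel scheme, and we determine it along the way.

\medskip

Section~\ref{sec:algorithm} fixes the notation and describes the dynamic at
frozen node beliefs. Section~\ref{sec:positive} gives two conditions under
which convergence of node beliefs forces convergence of messages. In
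Section~\ref{sec:cycles}, we construct stable cycles that node beliefs do not
detect, and settle the undamped case. The critical amount of damping is found
in Section~\ref{sec:damping}, and Section~\ref{sec:conclusion} lists what
remains open. The longest construction is deferred to the Appendix.

\section{The belief propagation algorithm}\label{sec:algorithm}

As in \citet{MoKa} and \citet{MaLaFu11}, we dispose of normalization by
working with logarithms of messages modulo constants. Let $Q$ be the quotient
of $\R^q$ by the constant vectors. The state of the algorithm is
$\mu\in Q^\E$, where $\mu_{ai}=\log m_{a\to i}$. Convergence in $Q^\E$ is the
same as convergence, to a positive limit, of the messages normalized to have
sum one. The \emph{input} $\nu_a=(\nu_{ai})_{i\in a}$ of a factor and its
\emph{output} are
\begin{align}
 \nu_{ai}&\egaldef\log\phi_i+\sum_{a'\ni i,\ a'\ne a}\mu_{a'i},
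 \label{eq:input}\\
 F_{ai}(\nu_a)(x_i)&\egaldef\log\sum_{\x_{a\setminus i}}\psi_a(\x_a)
   \exp\Bigl(\sum_{j\in a\setminus i}\nu_{aj}(x_j)\Bigr).\label{eq:output}
\end{align}
BP with step $\alpha\in(0,1]$ updates all edges simultaneously by
\begin{equation}\label{eq:update}
 \mu_{ai}\gets(1-\alpha)\mu_{ai}+\alpha F_{ai}(\nu_a).
\end{equation}
The case $\alpha=1$ is the ordinary algorithm, and $\alpha<1$ is geometric
damping. The oscillation of $F_{ai}(\nu_a)$ is at most that of $\log\psi_a$,
so every orbit is bounded. The beliefs are the probability distributions
\[
 b_i\propto\phi_i\exp\Bigl(\sum_{a\ni i}\mu_{ai}\Bigr),\qquad
 b_a(\x_a)\propto\psi_a(\x_a)\exp\Bigl(\sum_{i\in a}\nu_{ai}(x_i)\Bigr),
\]
and $b_{i|a}$ denotes the marginal of $b_a$ on $x_i$. In $Q$ we have
$\log b_i=\mu_{ai}+\nu_{ai}$ for every $a\ni i$. The \emph{residual} is
\[
 r_{ai}\egaldef\log(b_{i|a}/b_i)=F_{ai}(\nu_a)-\mu_{ai},
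\]
so that \eqref{eq:update} reads $\mu\gets\mu+\alpha r$.

\begin{defin}
The pair $(\G,\alpha)$ is \emph{reliable} if, for every $q$, all potentials
and all initial messages, convergence of the node beliefs implies convergence
of the messages.
\end{defin}

To describe what happens when node beliefs do not move, consider one factor
with $k$ variables, drop the index $a$, and fix positive probability vectors
$b_1,\ldots,b_k$. Define on $Q^k$
\begin{equation}\label{eq:Phi}
 \Phi(\nu)\egaldef\log\sum_{\x}\psi(\x)\exp\Bigl(\sum_i\nu_i(x_i)\Bigr)
   -\sum_i\langle b_i,\nu_i\rangle .
\end{equation}
The Hessian of $\Phi$ in a direction $\xi$ is the variance of
$\sum_i\xi_i(x_i)$ under a positive measure, so $\Phi$ is strictly convex. It
is coercive, being at least
$\log\min\psi+\sum_i(\max\nu_i-\langle b_i,\nu_i\rangle)$. Let $\nu^*$ be its
unique minimizer. Let $R_i\nu$ be obtained from $\nu$ by replacing $\nu_i$
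with $\log b_i-F_i(\nu)$, which is the unique minimizer of $\Phi$ in the
$i$th block. Thus $\nu^*$ is the only point fixed by all the $R_i$. The
\emph{scaling map} is
\begin{equation}\label{eq:S}
 S(\nu)\egaldef\nu+\alpha\sum_{i=1}^k(R_i\nu-\nu).
\end{equation}
It is the parallel form of iterative proportional fitting, or of the
multi-marginal Sinkhorn algorithm, with step $\alpha$.

\begin{lem}\label{lem:frozen}
(i) If two successive iterates of BP have the same node beliefs $b$, then the
input of each factor $a$ is updated by the scaling map of $\psi_a$ and
$(b_i)_{i\in a}$.

(ii) At a fixed point with node beliefs $b$, one has $\nu_a=\nu_a^*$ and
$\mu_{ai}=\log b_i-\nu_{ai}^*$. The messages sent by $a$ are thus determined
by $\psi_a$ and $b$, and at most one fixed point has node beliefs $b$.
\end{lem}
\begin{proof}
Substituting $\mu_{ai}=\log b_i-\nu_{ai}$ on both sides of \eqref{eq:update}
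gives (i). At a fixed point, $\nu_a$ is therefore fixed by $S$, hence by
every $R_i$.
\end{proof}

Part (ii) is well known. For binary pairwise models, it is the
parametrization of fixed points by magnetizations \citep{WeTeh,Watanabe}.

\section{From node beliefs to messages}\label{sec:positive}

We first treat an isolated factor, and then use the constraint that frozen
node beliefs impose between neighboring factors.

\subsection{A single factor}

When $\alpha\le1/k$, the point $S(\nu)$ is a convex combination of $\nu$ and
the $R_i\nu$, so that $\Phi$ decreases. This classical argument goes further
when it is applied to the partial minima of $\Phi$, each of which depends on
$k-1$ blocks only.

\begin{prop}\label{prop:scaling}
If $\alpha(k-1)\le1$, then every orbit of $S$ converges to $\nu^*$, and the
only bounded orbit indexed by $\Z$ is the constant one.
\end{prop}
\begin{proof}
For $k=1$ we have $S(\nu)-\nu^*=(1-\alpha)(\nu-\nu^*)$ and the claim is
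clear. Let $k\ge2$, and put $\Phi_i=\Phi\circ R_i$ and $U=\sum_i\Phi_i$. As a
partial minimum of a convex function, $\Phi_i$ is convex, and it does not
depend on $\nu_i$. Outside the $i$th block, $S(\nu)$ coincides with the
convex combination
\[
 \bigl(1-\alpha(k-1)\bigr)\nu+\alpha\sum_{j\ne i}R_j\nu .
\]
Apply $\Phi_i$ and sum over $i$. Since
$\sum_i\sum_{j\ne i}\Phi(R_j\nu)=(k-1)U(\nu)$, we obtain
\[
 U(S(\nu))\le U(\nu)-\alpha\sum_i\sum_{j\ne i}
   \bigl[\Phi(R_j\nu)-\Phi(R_iR_j\nu)\bigr].
\]
Each bracket is nonnegative. If all of them vanish, then each $R_j\nu$ is
fixed by every $R_i$ and so equals $\nu^*$. As $k\ge2$, this forces
$\nu=\nu^*$. Hence $U(S(\nu))<U(\nu)$ for $\nu\ne\nu^*$.

Forward orbits are bounded because the $F_i$ are. Along a bounded orbit $U$
is monotone and bounded, so any cluster point, as time goes to $+\infty$ or
to $-\infty$, satisfies $U(S(\nu))=U(\nu)$ and equals $\nu^*$. This gives the
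first claim. On a bounded orbit indexed by $\Z$, the function $U$ then has
the same limit at both ends. It is therefore constant, which gives the second
claim.
\end{proof}

\subsection{The whole graph}

\begin{defin}
A \emph{$(D,d)$-core} is a nonempty subgraph of $\G$ in which every variable
node has degree at least $D$ and every factor node has degree at least $d$.
We denote by $\kappa(\G)$ the largest $d\ge2$ such that $\G$ has a
$(2,d)$-core, with $\kappa(\G)=1$ if there is none.
\end{defin}

Clearly $\kappa(\G)\le\max_ad_a$. One has $\kappa(\G)\le2$ exactly when $\G$
is emptied by repeatedly deleting variables of degree at most one and factors
of degree at most two.

\begin{theo}\label{thm:reliable}
The pair $(\G,\alpha)$ is reliable under either of the following conditions:
\begin{enumerate}
\item[(i)] $\alpha\,(\kappa(\G)-1)\le1$;
\item[(ii)] $\alpha\sum_{i\in a}(1-1/d_i)\le1$ for every $a\in\F$.
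\end{enumerate}
\end{theo}
\begin{proof}
Suppose that the node beliefs of an orbit converge to $b$, and let
$\Omega\subset Q^\E$ be the set of cluster points of this orbit. It is
nonempty and compact, and the update maps it onto itself. Its points have
node beliefs $b$, which are therefore positive, and each of them lies on an
orbit $(\mu^t)_{t\in\Z}$ contained in $\Omega$. We show that such an orbit is
constant. By Lemma~\ref{lem:frozen}(ii), $\Omega$ is then a single point, as
required.

(i) Call an edge $ai$ \emph{active} if $\mu_{ai}^t$, or equivalently
$\nu_{ai}^t=\log b_i-\mu_{ai}^t$, depends on $t$. Since
$\sum_{a\ni i}\mu_{ai}^t$ is constant, no variable has exactly one active
edge. Suppose that a factor $a$ has $k$ active edges, with
$1\le k\le\kappa(\G)$. Multiply $\psi_a$ by the exponentials of its constant
inputs and sum out the corresponding variables. This gives a positive
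potential on $k$ variables. By Lemma~\ref{lem:frozen}(i), the active inputs
form a bounded orbit of its scaling map, indexed by $\Z$ and nonconstant.
This contradicts Proposition~\ref{prop:scaling}. If there were active edges,
they would therefore form a $(2,\kappa(\G)+1)$-core, which is impossible.

(ii) At a point of $\Omega$, choose the representatives of the residuals with
$\langle b_i,r_{ai}\rangle=0$. Since node beliefs do not move,
\begin{equation}\label{eq:balance}
 \sum_{a\ni i}r_{ai}=0,
\end{equation}
and the next input is $\nu_a-\alpha r_a$. Variables with $d_i=1$ have zero
residual and are left out of the sums below. Let
$K_i(f)=\log\langle b_i,e^f\rangle$, so that
$b_{i|a}=b_i\exp(r_{ai}-K_i(r_{ai}))$, and let $\omega_i=\alpha(1-1/d_i)$.
As $\sum_{i\in a}\omega_i\le1$, H\"older's inequality with exponents
$1/\omega_i$ gives
\begin{align*}
 \Phi_a(\nu_a-\alpha r_a)-\Phi_a(\nu_a)
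 &=\log\sum_{\x_a}b_a(\x_a)\prod_{i\in a}e^{-\alpha r_{ai}(x_i)}\\
 &\le\sum_{i\in a}\omega_i
   \Bigl[K_i\Bigl(\frac{-r_{ai}}{d_i-1}\Bigr)-K_i(r_{ai})\Bigr].
\end{align*}
Equality requires $r_a=0$. Indeed, $b_a$ has full support, each $\omega_i$ is
less than one, and positive functions of distinct variables can be
proportional only if they are constant.

By \eqref{eq:balance}, $-r_{ai}/(d_i-1)$ is the average of the $r_{a'i}$ over
$a'\ne a$. Convexity of $K_i$ then shows that, for each $i$, the sum of the
brackets over $a\ni i$ is nonpositive. Thus $\sum_a\Phi_a(\nu_a)$ strictly
decreases at every point of $\Omega$ that is not a fixed point. It follows
that the cluster points of $(\mu^t)$ at both ends are fixed points, and they
coincide by Lemma~\ref{lem:frozen}(ii). The sum is then constant along the
orbit, and so is $\mu^t$.
\end{proof}

In particular, node beliefs are a valid convergence criterion for every
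pairwise model, whatever the graph, the number of states, the strength of the
interactions and the damping.

\section{Hidden cycles}\label{sec:cycles}

We now turn to the ways in which the criterion fails.

\begin{defin}
A \emph{hidden cycle} is a periodic orbit of \eqref{eq:update}, other than a
fixed point, along which the node beliefs are constant. It is \emph{stable}
if the product of the Jacobians over a period has spectral radius less than
one. It is \emph{spurious} if no fixed point has the same node beliefs.
\end{defin}

A stable spurious hidden cycle attracts an open set of initial messages. From
any of them, the node beliefs converge geometrically to a limit that belongs
to no fixed point. This open set can be assumed to contain the uniform
messages. Indeed, dividing $\psi_a$ by $\prod_{i\in a}e^{\mu_{ai}^0}$ and
multiplying $\phi_i$ by $\prod_{a\ni i}e^{\mu_{ai}^0}$ translates all orbits
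by $-\mu^0$ and preserves their beliefs.

\subsection{A ferromagnetic example}\label{ssec:kagome}

Consider Ising spins on a periodic kagome lattice, with the triangles as
factors. Each spin belongs to one upward and one downward triangle. Let
$\psi_a=19$ when the three spins agree and $\psi_a=1$ otherwise, let
$\phi_i(+)/\phi_i(-)=3/2$, and take $\alpha=1$. Suppose that the input ratios
$\exp(\nu_{ai}(+)-\nu_{ai}(-))$ equal $y$ on upward triangles and $y'$ on
downward ones. Then $b_i(+)/b_i(-)=\frac23yy'$, and one step of BP sends
$(y,y')$ to $(f(y'),f(y))$, where
\[
 f(y)=\frac32\cdot\frac{19y^2+2y+1}{y^2+2y+19}
     =y-\frac{(y-\frac12)(y^2-26y+3)}{y^2+2y+19}.
\]
The function $f$ is increasing on $(0,\infty)$. Its fixed points are $1/2$
and $y_\pm=13\pm\sqrt{166}$, and $f'(y_\pm)<1$. The points $(y_+,y_-)$ and
$(y_-,y_+)$ are exchanged by BP and both have $b_i(+)=2/3$, so they form a
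hidden cycle. It is stable, since the full Jacobians are nonnegative matrices
with row sums $f'(y_\pm)$.

The cycle is also spurious. By Lemma~\ref{lem:frozen}(ii) and symmetry, a
fixed point with $b_i(+)=2/3$ for all $i$ would have all its input ratios
equal, hence equal to $\sqrt3$, and $f(\sqrt3)\ne\sqrt3$. All of this
persists under small changes of the temperature and of the uniform field.

\subsection{Prescribing a cycle}

On a general graph, we choose the cycle first and solve for the potentials,
which enter the equations linearly. Positivity and stability will both come
from a low temperature limit. It is convenient to let each variable have its
own finite state set $X_i$; Section~\ref{sec:algorithm} applies unchanged.

A \emph{pattern} of period $T$ consists of real functions $\beta_i$,
$r_{ai}^t$ and $w_{ai}^t$ on $X_i$, for $t\in\Z/T\Z$, such that some
$r_{ai}^t$ is a nonconstant function and
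\begin{equation}\label{eq:pattern}
 w_{ai}^{t+1}=w_{ai}^t-\alpha r_{ai}^t,\qquad\sum_{a\ni i}r_{ai}^t=0 .
\end{equation}
Up to a large factor $L$, these will be the logarithms of the node beliefs,
the residuals and the inputs. To each configuration $\x$ of a factor $a$, we
attach the function on $a\times\Z/T\Z$
\begin{equation}\label{eq:h}
 h_\x(i,t)\egaldef(\beta_i+r_{ai}^t)(x_i)-\max_{X_i}(\beta_i+r_{ai}^t)
   -\sum_{j\in a}w_{aj}^t(x_j).
\end{equation}

\begin{defin}\label{def:admissible}
A pattern is \emph{admissible} if, for every factor $a$ and every $t$:
\begin{enumerate}
\item[(a)] there is a configuration $\g=\g^{a,t}$ such that the set of
minimizers of $h_\g$ is $a\times\{t\}$;
\item[(b)] for each $i\in a$ and each state $k\ne g_i$, there is a
configuration $\x=\x^{ai,t,k}$ with $x_i=k$ such that $(i,t)$ is the only
minimizer of $h_\x$.
\end{enumerate}
For $k=g_i$ we set $\x^{ai,t,k}=\g^{a,t}$.
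\end{defin}

\begin{prop}\label{prop:realize}
Let a pattern be admissible. For all large $L$, there are positive potentials
for which $\mu_{ai}^t=L(\beta_i-w_{ai}^t)$ is a hidden cycle. As
$L\to\infty$, the Jacobian of the update at $\mu^t$ tends to
$(1-\alpha)\I+\alpha B^t$, where
\begin{equation}\label{eq:B}
 (B^t\xi)_{ai}(k)=\sum_{j\in a\setminus i}\ \sum_{a'\ni j,\ a'\ne a}
   \xi_{a'j}\bigl(x_j^{ai,t,k}\bigr).
\end{equation}
\end{prop}
\begin{proof}
Set $\log\phi_i=L\beta_i-\sum_{a\ni i}\mu_{ai}^t$, which does not depend on
$t$ by \eqref{eq:pattern}. At $\mu^t$, the node beliefs are then proportional
to $e^{L\beta_i}$ and the inputs are $Lw_{ai}^t$. We need
$F_{ai}(Lw_a^t)=\mu_{ai}^t+Lr_{ai}^t$ modulo constants. Writing
\[
 \psi_a(\x)=z_\x\exp(L\min h_\x),
\]
this becomes
\begin{equation}\label{eq:system}
 \sum_{\x:\,x_i=k}z_\x\exp\bigl(-L[h_\x(i,t)-\min h_\x]\bigr)=Z_{i,t}
 \qquad\text{for all }i\in a,\ t,\ k\in X_i,
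\end{equation}
for some positive constants $Z_{i,t}$.

The configurations listed in (a) and (b) are pairwise distinct, since they
differ in their sets of minimizers or in their $i$th coordinate. Choose any
numbers $\lambda_t>0$. Put $z_\x=\lambda_t$ for $\x=\g^{a,t}$, and
$z_\x=e^{-L^2}$ for every unlisted configuration. Then \eqref{eq:system} is a
square linear system in the $Z_{i,t}$ and the remaining $z_\x$. As
$L\to\infty$, it converges coefficientwise to the system
\[
 z_{\x^{ai,t,k}}=Z_{i,t}\qquad\text{for all }i,\ t,\ k,
\]
whose unique solution gives the value $\lambda_t$ to all unknowns attached to
time $t$. For large $L$, the system \eqref{eq:system} therefore has a unique
solution, which is close to this one and hence positive.

Finally, the derivative of $F_{ai}(\cdot)(k)$ at $Lw_a^t$ in a direction
$\zeta$ is the mean of $\sum_{j\ne i}\zeta_j(x_j)$, with weights proportional
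to the terms of \eqref{eq:system}. These weights concentrate on
$\x^{ai,t,k}$, which gives \eqref{eq:B}.
\end{proof}

The next lemma allows us to work on a core, and to return to a common number
of states afterwards.

\begin{lem}\label{lem:extend}
Suppose that a model on a subgraph $\G'$ of $\G$, with state sets $X_i'$, has
a stable hidden cycle. Then, for any state sets $X_i$ such that
$|X_i|\ge|X_i'|$ on $\G'$, some model on $\G$ has a stable hidden cycle of
the same period, which is spurious if the first one is.
\end{lem}
\begin{proof}
Choose surjections $\pi_i:X_i\to X_i'$. Compose each potential $\psi_a$ of
$\G'$ with them, letting it ignore the variables not joined to $a$ in $\G'$.
Share each value of $\phi_i$ equally among the states of the corresponding
fiber of $\pi_i$, and set all other potentials to $1$. Let $Y$ be the space
of messages that factor through $\pi_i$ on the edges of $\G'$ and vanish on
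the other edges. The outputs \eqref{eq:output} always lie in $Y$. Hence $Y$
is invariant and contains all fixed points, and the update acts on the
quotient by $Y$ as multiplication by $1-\alpha$. On $Y$, it is the update of
the original model.
\end{proof}

\subsection{Cycles of period two}

\begin{prop}\label{prop:two}
Suppose that there are nonzero numbers $s_{ai}$ such that
\begin{equation}\label{eq:polygon}
 \sum_{a\ni i}s_{ai}=0\quad(i\in\V),\qquad
 2|s_{ai}|<\alpha\sum_{j\in a}|s_{aj}|\quad(ai\in\E).
\end{equation}
Then some binary model on $\G$ has a stable spurious hidden cycle of period
two.
\end{prop}
\begin{proof}
Take $X_i=\{-1,1\}$, $T=2$, $\beta_i=0$, $r_{ai}^t(x)=(-1)^ts_{ai}x$ and
$w_{ai}^t=\frac\alpha2r_{ai}^t$. This is a pattern. To check admissibility at
a factor $a$, relabel its spins so that all $s_j\egaldef s_{aj}$ are
positive. With $\Sigma=\sum_js_j$ and $\sigma(\x)=\sum_js_jx_j$,
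\[
 h_\x(j,t)=(-1)^t\bigl(s_jx_j-\tfrac\alpha2\sigma(\x)\bigr)-s_j .
\]
Since $h_{-\x}(j,t+1)=h_\x(j,t)$, it is enough to treat $t=0$. For the
configuration $\g$ with all spins positive,
\[
 h_\g(j,0)=-\tfrac\alpha2\Sigma,\qquad h_\g(j,1)=\tfrac\alpha2\Sigma-2s_j,
\]
and (a) follows from \eqref{eq:polygon}. Let $\x$ be obtained from $\g$ by
reversing spin $i$. Then $h_\x(i,0)=-\frac\alpha2\Sigma-(2-\alpha)s_i$. For
$j\ne i$, the values of $h_\x$ at $(j,0)$, $(i,1)$ and $(j,1)$ exceed this
one by
\[
 2s_i,\qquad\alpha\Sigma+2(1-\alpha)s_i,\qquad
 \alpha\Sigma+2(1-\alpha)s_i-2s_j
\]
respectively. These numbers are positive, which proves (b).

For $j\ne i$, the coordinate $x_j^{ai,t,k}$ does not depend on $k$. Thus
$B^t=0$ modulo constants, and the cycle of Proposition~\ref{prop:realize} is
stable for large $L$. Its node beliefs are uniform, and $\phi_i=1$.

To make it spurious, we use the parameters $\lambda_t$ in the proof of that
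proposition. Take $(\lambda_0,\lambda_1)=(2,1)$ for one factor $a_0$ and
$(1,1)$ for the others. For $a\ne a_0$, uniqueness in \eqref{eq:system} makes
$\psi_a$ invariant under global spin reversal, so that $\nu_a^*=0$. By
Lemma~\ref{lem:frozen}(ii), a fixed point with uniform node beliefs would have
$\mu_{ai}=0$ for all $a\ne a_0$. Then $\nu_{a_0}=0$ by \eqref{eq:input}, and
$\psi_{a_0}$ would have uniform marginals. But the values of $\min h_\x$
computed above show that, after normalization, $\psi_{a_0}$ tends to
$\frac23\delta_{\g}+\frac13\delta_{-\g}$ as $L\to\infty$.
\end{proof}

We can now characterize the graphs on which the ordinary algorithm can be
monitored through its node beliefs.

\begin{theo}\label{thm:undamped}
The pair $(\G,1)$ is reliable if, and only if, $\G$ has no $(2,3)$-core. If
it has one, then for every $q\ge2$ some model on $\G$ has a stable spurious
hidden cycle of period two.
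\end{theo}
\begin{proof}
Without a $(2,3)$-core, Theorem~\ref{thm:reliable}(i) applies. Otherwise, by
Lemma~\ref{lem:extend}, we may assume that $\G$ is itself a connected
$(2,3)$-core, and it remains to solve \eqref{eq:polygon} with $\alpha=1$.

Fix a factor $a_0$. For each variable $i$, let $\ell_i$ be its distance to
$a_0$ in $\G$, choose a \emph{parent} factor $a\ni i$ at distance $\ell_i-1$
from $a_0$, and put $c_i=1+2^{-\ell_i}\in(1,\frac32]$. If $d_i$ is even, let
$|s_{ai}|=2$ on all its edges. If $d_i$ is odd, hence at least $3$, let
$|s_{ai}|=2c_i$ on the edge to the parent and $|s_{ai}|=c_i$ on the others.
In both cases, signs can be chosen so that $\sum_{a\ni i}s_{ai}=0$.

We must check that $|s_{ai}|<\sum_{j\in a\setminus i}|s_{aj}|$. The right
side has at least two terms, and $|s_{aj}|\ge c_j>1$. This settles the case
$|s_{ai}|\le2$, and leaves the case where $d_i$ is odd and $a$ is the parent
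of $i$. If $a\ne a_0$, then $a$ contains a variable $j$ with
$\ell_j=\ell_i-2$, and the right side exceeds
$c_j+1=2+4\cdot2^{-\ell_i}>2c_i$. If $a=a_0$, then $a$ is the parent of all
its variables, so the right side is at least $4$, while $2c_i=3$.
\end{proof}

\section{The critical damping}\label{sec:damping}

Theorem~\ref{thm:reliable} shows that a small enough step makes any graph
reliable. We show here that the constants in both of its conditions are
optimal. Consider first the graphs in which every variable joins two factors,
as for tensor networks or the example of Section~\ref{ssec:kagome}.

\begin{theo}\label{thm:degreetwo}
If $d_i=2$ for all $i$ and $d_a=d$ for all $a$, then $(\G,\alpha)$ is reliable
if, and only if, $\alpha\le2/d$. For larger $\alpha$ and every $q\ge2$, some
model on $\G$ has a stable spurious hidden cycle.
\end{theo}
\begin{proof}
Condition (ii) of Theorem~\ref{thm:reliable} reads $\alpha d\le2$. If
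$\alpha d>2$, give the values $1$ and $-1$ to the two edges of each variable,
and apply Proposition~\ref{prop:two} and Lemma~\ref{lem:extend}.
\end{proof}

The value $2/d$ is the one suggested by linearization. For a factor of size
$d\ge2$, the Jacobian of $S$ at $\nu^*$ has eigenvalues $1-\alpha\lambda$,
where $\lambda$ runs over the eigenvalues of the quadratic form
$\operatorname{Var}(\sum_i\xi_i)$ relative to
$\sum_i\operatorname{Var}(\xi_i)$, the variances being taken under $b_a$.
These eigenvalues $\lambda$ lie in $(0,d)$, so $\nu^*$ is locally attracting
whenever $\alpha\le2/d$. Nevertheless, $2/d$ is not a safe step when variables
have large degrees.

\begin{theo}\label{thm:threshold}
Let $d\ge2$ and $\alpha\in(0,1]$.
\begin{enumerate}
\item[(i)] If $\alpha\le1/(d-1)$, then $(\G,\alpha)$ is reliable for every
graph whose factors have size at most $d$.
\item[(ii)] If $\alpha>1/(d-1)$, there is an integer $D=D(\alpha,d)$ with the
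following property. On every graph that has a $(D,d)$-core, and for all large
enough $q$, some model has a stable spurious hidden cycle.
\end{enumerate}
\end{theo}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:reliable}(i). Part (ii) is proved in
Appendix~\ref{app:threshold}.
\end{proof}

The cycles used for (ii) are relaxation oscillations. The residual of a state
stays slightly positive for a long time, then becomes negative and grows like
a power law, and finally jumps back. The states that have just jumped drive
the others. The condition $\alpha(d-1)>1$ is what allows a deep enough fall to
sustain the next positive phase.

The theorem has a consequence that does not involve BP.

\begin{cor}\label{cor:scaling}
Let $d\ge2$ and $\alpha\in(0,1]$. Parallel iterative scaling \eqref{eq:S}
with $d$ marginals converges for every $q$, every positive array, all
positive marginals and every starting point if, and only if,
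$\alpha\le1/(d-1)$. For any larger step it can have a nonconstant periodic
orbit.
\end{cor}
\begin{proof}
Sufficiency is Proposition~\ref{prop:scaling}. For the converse, apply
Theorem~\ref{thm:threshold}(ii) to $D$ factors on the same $d$ variables.
Along the hidden cycle, the input of some factor is nonconstant, and it is a
periodic orbit of the scaling map by Lemma~\ref{lem:frozen}(i).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined, in three settings, when the factor beliefs can be dropped
from the equivalence between convergence of beliefs and convergence of
messages:
\begin{itemize}
\item without damping, exactly on the graphs that have no $(2,3)$-core, which
include all pairwise models;
\item on graphs with $d_i=2$ and $d_a=d$, exactly when $\alpha\le2/d$;
\item on all graphs with factors of size at most $d$, exactly when
$\alpha\le1/(d-1)$.
\end{itemize}
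Outside these ranges, node beliefs can converge, from an open set of initial
messages, to a limit that no fixed point produces. A stopping rule should
then also compare $b_{i|a}$ with $b_i$.

Several questions remain. We have not found the critical step of an arbitrary
given graph, nor the critical step for a fixed number of states: in the proof
of Theorem~\ref{thm:threshold}(ii), both $D$ and $q$ grow as $\alpha$
approaches $1/(d-1)$. Moreover, our potentials are either homogeneous or
tuned. By stability, nearby potentials still have attracting cycles, on which
node beliefs oscillate as little as we please, so a test with a fixed
tolerance is misled on an open set of models. We do not know whether exactly
hidden cycles can exist on an open set of models.

\appendix
\section{Proof of Theorem~\ref{thm:threshold}(ii)}\label{app:threshold}

The hypothesis implies $d\ge3$. The case $\alpha=1$ is contained in
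Theorem~\ref{thm:undamped}, so we assume $\alpha<1$. By
Lemma~\ref{lem:extend}, we may assume that $\G$ is itself a $(D,d)$-core, for
the value of $D$ given below, and we may choose the state sets freely.

\subsection{The pattern}

Let $c=1/(1+\alpha)$ and $\rho_0=\alpha(d-1)$. Then $\rho_0>1$ and
$\rho_0\ge2\alpha$, and $\rho_0c>\alpha$ because $d-1>1+\alpha$. Fix
$\theta\in(0,1)$ so small that
\begin{equation}\label{eq:theta}
 \rho_0c-\frac{\alpha}{1-\theta}>\theta,\qquad2^{-\theta}\ge1-\alpha .
\end{equation}
For an integer $N$ and $1\le n\le N$, put $v_n=(N/n)^\theta$ and
$V_n=v_1+\cdots+v_n$, with $V_0=0$. The $v_n$ decrease to $v_N=1$ and satisfy
\begin{equation}\label{eq:v}
 v_{n+1}\ge2^{-\theta}v_n,\qquad V_n\le\frac{nv_n}{1-\theta},\qquad
 v_{n-s}\le(1+\theta s)v_n\quad(0\le s<n).
\end{equation}
The second inequality is a comparison with an integral, and the third follows
from $n/(n-s)\le1+s$. Take $N$ so large that
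\begin{equation}\label{eq:N}
 v_1\ge4,\qquad(\rho_0-1)v_1>5,\qquad cV_N<V_N-3,
\end{equation}
and let $D=\lceil v_1\rceil+1$. Write $V_N=M+H$, where $M\in[3,4)$ and $H$ is
a positive integer, and put $T=1+H+N$.

We define $T$-periodic sequences $f_0,\ldots,f_N$ by their values at
$0,\ldots,T-1$:
\begin{align*}
 f_0&=\bigl(M,\ \underbrace{1,\ldots,1}_{H},\ -v_N,\ldots,-v_1\bigr),\\
 f_n&=\bigl(\underbrace{cv_n,\ldots,cv_n}_{n},\ cv_{n+1},\ldots,cv_N,\
   \underbrace{-\varepsilon_n,\ldots,-\varepsilon_n}_{H+1}\bigr),
   \qquad1\le n\le N.
\end{align*}
The sum of $f_0$ over a period is zero, and $\varepsilon_n$ is chosen so that
the same holds for $f_n$. By \eqref{eq:N},
$0<\varepsilon_n\le cV_N/(H+1)<1$. Each of these lists is nonincreasing and
bounded by $v_1$ in absolute value.

The states of variable $i$ are the triples $k=(a',n,\tau)$ with $a'\ni i$,
$0\le n\le N$ and $\tau\in\Z/T\Z$. We say that $a'$ \emph{owns} such a state.
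Set
\[
 \beta_i(k)=\begin{cases}0,&n=0,\\1-v_n,&n\ge1,\end{cases}\qquad
 r_{ai}^t(k)=\begin{cases}f_n(t+\tau),&a=a',\\
   -f_n(t+\tau)/(d_i-1),&a\ne a'.\end{cases}
\]
The sums of $r_{ai}^t$ over $a\ni i$ and over a period both vanish. There are
therefore periodic $w_{ai}^t$ satisfying \eqref{eq:pattern}, and we have a
pattern.

\subsection{Admissibility}

Fix an edge $ai$ and a time $t$, and let $\rho=\alpha(d_a-1)\ge\rho_0$. The
\emph{track} of a state $k$ is the pair of sequences
\[
 u(s)=r_{ai}^{t+s}(k),\qquad P(s)=\beta_i(k)+u(s).
\]
Tracks on the other edges of $a$ are defined in the same way. There are five
kinds of states:
\begin{itemize}
\item the \emph{leader} $(a,0,-t)$, for which $P=u=f_0$;
\item \emph{plateau} states, for which $P(s)=u(s)=f_0(s+l)$ with
$1\le l\le H$;
\item \emph{falling} states, for which $P(s)=u(s)=f_0(s-n)$ with
$1\le n\le N$;
\item \emph{auxiliary} states $(a,n,\tau)$ with $n\ge1$, for which
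$-v_n<P(s)\le1$ for all $s$;
\item \emph{passive} states, those not owned by $a$, for which $|u(s)|\le1$
by the choice of $D$.
\end{itemize}
Every state satisfies $P(s)\ge-v_1$ for all $s$. The leader has $P(0)=M$, and
every other state has $P(0)\le1$. In particular, the maximum in \eqref{eq:h}
always equals $M$.

Let $\x$ be a configuration in which $x_i$ has track $(u,P)$ and all other
coordinates have a common track $(\tilde u,\tilde P)$. Define a $T$-periodic
sequence by
\begin{equation}\label{eq:y}
 y(0)=P(0),\qquad y(s+1)=y(s)-\alpha u(s)-\rho\,\tilde u(s).
\end{equation}
By \eqref{eq:pattern} and \eqref{eq:h}, the difference
$h_\x(j,t+s)-h_\x(i,t)$ equals $P(s)-y(s)$ for $j=i$, and
$\tilde P(s)-y(s)$ for $j\ne i$. For each state, we shall choose the other
coordinates so that
\begin{equation}\label{eq:goal}
 y(s)<\min\bigl(P(s),\tilde P(s)\bigr)\qquad\text{for all }s\not\equiv0
 \pmod T.
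\end{equation}
We shall also have $\tilde P(0)=P(0)$ for the leader and $\tilde P(0)>P(0)$
for every other state. These are conditions (a) and (b) of
Definition~\ref{def:admissible}.

\paragraph{Falling states.}
Let $u(s)=f_0(s-n)$. Put the other coordinates in the auxiliary state
$(a,n,-t)$, so that $\tilde u=f_n$ and $\tilde P(s)>-v_n=P(0)$ for all $s$.
Let $\Lambda$ be the function that is affine on $[0,n]$ and on $[n,T]$, with
$\Lambda(0)=\Lambda(T)=0$ and $\Lambda(n)=1$. Both $u$ and $\tilde u$ are
nonincreasing on $\{0,\ldots,n-1\}$ and on $\{n,\ldots,T-1\}$. Their partial
sums are therefore concave on $[0,n]$ and on $[n,T]$, and they vanish at $0$
and at $T$. Hence
\[
 \sum_{l=0}^{s-1}u(l)\ge-V_n\Lambda(s),\qquad
 \sum_{l=0}^{s-1}\tilde u(l)\ge cnv_n\Lambda(s).
\]
With \eqref{eq:theta} and \eqref{eq:v}, this gives
\[
 y(s)<-v_n-\theta nv_n\Lambda(s),\qquad0<s<T.
\]
The right side is less than $\tilde P(s)$. For $s<n$, it equals
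$-(1+\theta s)v_n\le-v_{n-s}=P(s)$. For $n\le s<T$, we have $P(s)\ge-v_n$.
This proves \eqref{eq:goal}.

\medskip

For all remaining states, including the leader, we put the other coordinates
in the leader state. Then $\tilde u=\tilde P=f_0$, and the requirement at
$s=0$ holds. The nonzero classes modulo $T$ are $-N,\ldots,-1$ and
$1,\ldots,H$, and we treat these two ranges in turn.

\paragraph{Remaining states, negative times.}
We have $P(0)+\alpha u(-1)\le5$. Indeed, this quantity is at most $M$ for the
leader, $1+\alpha M$ for a plateau state, $1-v_n+(1+\alpha)cv_n=1$ for an
auxiliary state, and $2$ for a passive state.

In each of the four cases, the $l$th largest value of $u$ over a period is at
most $v_l$, for $1\le l\le N$. For $1\le j\le N$, any $j-1$ consecutive values
of $u$ therefore have a sum at most $V_{j-1}$, and $V_{j-1}\le2(V_j-v_1)$ by
\eqref{eq:v}. Using $\rho\ge2\alpha$ and \eqref{eq:N}, we find
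\[
 y(-j)=P(0)+\alpha\sum_{l=1}^ju(-l)-\rho V_j
 \le5+2\alpha(V_j-v_1)-\rho V_j\le5-\rho v_1<-v_1 .
\]
Since $P$ and $\tilde P$ are at least $-v_1$, \eqref{eq:goal} holds at
$s=-j$.

\paragraph{Remaining states, positive times.}
Let $1\le s\le H$. Then $\tilde P(s)=1\ge P(s)$, unless the state is a plateau
state with $P(s)=M$. Also $\sum_{l=0}^{s-1}f_0(l)=M+s-1\ge s+2$, so that
\begin{equation}\label{eq:forward}
 y(s)\le P(0)-\alpha\sum_{l=0}^{s-1}u(l)-\rho(s+2).
\end{equation}

For the leader, \eqref{eq:y} gives $y(s)=M-(\alpha+\rho)(M+s-1)<0<P(s)$.

For a passive state, \eqref{eq:forward} gives $y(s)<P(0)-2\le P(s)$.

For a plateau state, the negative terms among $u(0),\ldots,u(s)$ form an
initial segment of $-v_N,-v_{N-1},\ldots,-v_1$, of length at most $s$. By
\eqref{eq:v}, it follows that $P(s)\ge-1-\theta s$ and that
$\sum_{l=0}^{s-1}u(l)\ge-sV_N/N\ge-s/(1-\theta)$. Then \eqref{eq:forward} and
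\eqref{eq:theta} give
\[
 y(s)\le1-2\rho-\Bigl(\rho-\frac{\alpha}{1-\theta}\Bigr)s<-1-\theta s
 \le\min\bigl(P(s),\tilde P(s)\bigr).
\]

For an auxiliary state, consider the quantity $u(l+1)-(1-\alpha)u(l)$. It is
nonnegative when $u(l+1)>0$, by \eqref{eq:theta} and \eqref{eq:v}. It is at
least $-1$ when both terms are negative. At the step from $cv_N=c$ to
$-\varepsilon_n$, which occurs once per period, it is at least $-2$. Summing
over $0\le l<s$ yields
\[
 P(s)-P(0)+\alpha\sum_{l=0}^{s-1}u(l)\ge-s-1 .
\]
With \eqref{eq:forward}, we obtain $P(s)-y(s)\ge\rho(s+2)-s-1>0$.

This proves \eqref{eq:goal} in all cases. The pattern is admissible, and
Proposition~\ref{prop:realize} provides a hidden cycle for all large $L$.

\subsection{Stability}

Let $Y$ be the space of perturbations $\xi$ such that each $\xi_{ai}$ is
constant on the states not owned by $a$. When $k$ is not owned by $a$, the
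coordinates $x_j^{ai,t,k}$ with $j\ne i$ are leaders, whatever $k$ is. By
\eqref{eq:B}, the image of $B^t$ therefore lies in $Y$.

For every $k$, these coordinates are owned by $a$. If $\xi\in Y$ and
$a'\ne a$, then $\xi_{a'j}$ is constant on the states owned by $a$. Hence
$(B^t\xi)_{ai}$ is a constant function, which means that $B^t$ vanishes on
$Y$.

Thus $B^tB^s=0$ for all $s$ and $t$, and the product of the matrices
$(1-\alpha)\I+\alpha B^t$ over a period has the single eigenvalue
$(1-\alpha)^T$. The cycle is stable for all large $L$.

\subsection{Making the cycle spurious}

Fix a factor $a$, and write $\nu_j^t=Lw_{aj}^t$ for its inputs along the
cycle. The partial sums $f_0(0)+\cdots+f_0(s-1)$ are positive for $0<s<T$.
For each $j\in a$, the matrix with entries
\[
 \exp\bigl(\nu_j^t(g_j^{a,s})-\nu_j^s(g_j^{a,s})\bigr),\qquad s,t\in\Z/T\Z,
\]
therefore tends to the identity as $L\to\infty$. We fix $L$ so large that the
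cycle is stable and that, for each $j\in a$, the $T$ vectors $e^{\nu_j^t}$
are linearly independent.

If the cycle is spurious, we are done. Otherwise, let $\mu^*$ be the fixed
point with the same node beliefs, and let $\nu^*$ be its input at $a$. For
$i\in a$, consider the tensors
\[
 n_i^t=\bigotimes_{j\in a\setminus i}e^{\nu_j^t},\qquad
 n_i^*=\bigotimes_{j\in a\setminus i}e^{\nu_j^*}.
\]
We claim that, for some $i$, $n_i^*$ is not in the span of the $n_i^t$. View
these tensors as matrices, with one variable indexing the rows and the other
$d_a-2\ge1$ variables indexing the columns. By linear independence, the rank
of a combination of the $n_i^t$ is its number of nonzero coefficients,
whereas $n_i^*$ has rank one. If the claim failed, each $i$ would therefore
have a time $t_i$ such that $\nu_j^*=\nu_j^{t_i}$ modulo constants for all
$j\ne i$. Since $d_a\ge3$, all the $t_i$ would be equal. The input of $a$
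would then pass through the fixed point $\nu^*$ of its scaling map and remain
there, which contradicts linear independence.

Choose such an $i$, and a function $\chi(\x_{a\setminus i})$ orthogonal to all
the $n_i^t$ but not to $n_i^*$. Split one state of $i$ into two states $k'$
and $k''$, as in the proof of Lemma~\ref{lem:extend}. The cycle and $\mu^*$
carry over to the split model. Now add $\eta\chi$ to $\psi_a(k',\cdot)$ and
subtract it from $\psi_a(k'',\cdot)$.

Along the cycle, the input $\nu_{ai}$ takes the same value at $k'$ and $k''$,
so the outputs of $a$ towards the variables $j\ne i$ are unchanged. Its
output towards $i$ is unchanged by orthogonality. The cycle is therefore a
hidden cycle of the perturbed model. For small $\eta\ne0$, the potentials
remain positive and the cycle remains stable.

Suppose that the perturbed model had a fixed point with the node beliefs of
the cycle. By Lemma~\ref{lem:frozen}(ii), all factors other than $a$ would
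send the same messages as in $\mu^*$, so the input of $a$ would again be
$\nu^*$. Both $\nu_i^*$ and $b_i$ take equal values at $k'$ and $k''$, whereas
$F_{ai}(\nu^*)$ does not, because $\langle\chi,n_i^*\rangle\ne0$. This
contradicts the fixed point relation $\log b_i=\nu_i^*+F_{ai}(\nu^*)$. The
cycle is thus spurious, and a last application of Lemma~\ref{lem:extend}
gives all variables any large enough common number $q$ of states. \qed

\begin{thebibliography}{99}

\bibitem[Darroch and Ratcliff(1972)]{DaRa}
J.~N. Darroch and D.~Ratcliff.
\newblock Generalized iterative scaling for log-linear models.
\newblock \emph{Ann. Math. Statist.}, 43(5):1470--1480, 1972.

\bibitem[Gonzalez et~al.(2009)]{Gonzalez}
J.~Gonzalez, Y.~Low, C.~Guestrin, and D.~O'Hallaron.
\newblock Distributed parallel inference on large factor graphs.
\newblock In \emph{Uncertainty in Artificial Intelligence}, 2009.
arXiv:1205.2645.

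\bibitem[Haasler et~al.(2020)]{Haasler}
I.~Haasler, R.~Singh, Q.~Zhang, J.~Karlsson, and Y.~Chen.
\newblock Multi-marginal optimal transport and probabilistic graphical models.
\newblock arXiv:2006.14113, 2020.

\bibitem[Lehmann et~al.(2020)]{Lehmann}
T.~Lehmann, M.-K. von Renesse, A.~Sambale, and A.~Uschmajew.
\newblock A note on overrelaxation in the Sinkhorn algorithm.
\newblock arXiv:2012.12562, 2020.

\bibitem[Martin et~al.(2011)]{MaLaFu11}
V.~Martin, J.-M. Lasgouttes, and C.~Furtlehner.
\newblock The role of normalization in the belief propagation algorithm.
\newblock arXiv:1101.4170, 2011.

\bibitem[Martin et~al.(2012)]{MaLaFu12}
V.~Martin, J.-M. Lasgouttes, and C.~Furtlehner.
\newblock Local stability of belief propagation algorithm with multiple fixed
points.
\newblock arXiv:1207.4597, 2012.

\bibitem[Mooij and Kappen(2007)]{MoKa}
J.~M. Mooij and H.~J. Kappen.
\newblock Sufficient conditions for convergence of the sum-product algorithm.
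\newblock \emph{IEEE Trans. Inform. Theory}, 53(12):4422--4437, 2007.

\bibitem[Murphy et~al.(1999)]{MuWeJo}
K.~P. Murphy, Y.~Weiss, and M.~I. Jordan.
\newblock Loopy belief propagation for approximate inference: an empirical
study.
\newblock In \emph{Uncertainty in Artificial Intelligence}, 1999.
arXiv:1301.6725.

\bibitem[Pearl(1988)]{Pearl}
J.~Pearl.
\newblock \emph{Probabilistic Reasoning in Intelligent Systems}.
\newblock Morgan Kaufmann, 1988.

\bibitem[Teh and Welling(2002)]{TehWe}
Y.~W. Teh and M.~Welling.
\newblock The unified propagation and scaling algorithm.
\newblock In \emph{Advances in Neural Information Processing Systems},
volume~14, 2002.

\bibitem[Thibault et~al.(2017)]{Thibault}
A.~Thibault, L.~Chizat, C.~Dossal, and N.~Papadakis.
\newblock Overrelaxed Sinkhorn--Knopp algorithm for regularized optimal
transport.
\newblock arXiv:1711.01851, 2017.

\bibitem[Watanabe(2026)]{Watanabe}
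Y.~Watanabe.
\newblock Binary belief propagation fixed points: finiteness, rigidity, and
topological complexity.
\newblock arXiv:2611.11713, 2026.

\bibitem[Welling and Teh(2001)]{WeTeh}
M.~Welling and Y.~W. Teh.
\newblock Belief optimization for binary networks: a stable alternative to
loopy belief propagation.
\newblock In \emph{Uncertainty in Artificial Intelligence}, 2001.

\bibitem[Yedidia et~al.(2005)]{YeFrWe}
J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss.
\newblock Constructing free-energy approximations and generalized belief
propagation algorithms.
\newblock \emph{IEEE Trans. Inform. Theory}, 51(7):2282--2312, 2005.

\end{thebibliography}
\end{document}
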